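\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Opinion dynamics with collective memory:\\ In a strongly coupled society, many memories cost asymptotically as little as one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model of Boschi, Cammarota and K\"uhn, a society records external news in its interpersonal couplings. We ask how little airtime this requires, optimising over all sequences of binary signals of a given, sufficiently large, amplitude. We treat the noisy model in the limit of many agents followed by the limit of slow forgetting, for campaigns lasting any fixed number of memory times. We find the exact airtime needed to bring a first memory to the recall threshold, and the exact long-run fraction of time on air needed to maintain Hopfield couplings for $p$ random patterns. This fraction vanishes up to an explicit critical load. Our main result is that, up to an additive constant below this load, writing and maintaining all $p$ patterns takes the same airtime as writing one, with a relative error of the order of the inverse coupling strength. Campaigns that strengthen all patterns at the same pace need asymptotically at least $p$ times as much. The construction uses auxiliary signals and unstable opinion states to make one self-sustained memory generate another.
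\end{abstract}

\begin{keyword}
Opinion dynamics \sep Collective memory \sep Intermittent signals \sep Optimal control
\end{keyword}
\end{frontmatter}

\section{Introduction}

Public attention is scarce, and whoever wants a society to remember a message has to pay for the time on air. Part of the work, however, is done by the audience. Once people sustain each other's opinions, they go on rehearsing a message after the broadcast has stopped. It is natural to ask how much of the work can be left to them.

Boschi, Cammarota and K\"uhn \cite{BCK} introduced a model in which this question can be made precise. The coupling between two agents is a fading record of their past agreement. When $p$ opinion patterns are broadcast in a cycle, the couplings approach those of a Hopfield network \cite{Hop}, and the patterns can later be recalled. For a cycle with silent gaps, these authors estimated the smallest fraction of airtime $\theta_{\min}$ that produces a memory, and the time at which the memory appears. They concluded in favour of brief, strong and frequent signals. Their calculation assumes that opinions follow the signal at once, and it concerns one family of schedules. A sequel \cite{BCK2} treats random schedules and the storage capacity. Neither paper gives a bound that holds for all schedules.

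Closely related equations describe neural networks with Hebbian synapses \cite{DH,CA}. In that setting it is known that reactivation can protect memories from synaptic decay \cite{WK,FvR,Sha}. Stimulation protocols have been optimised for a single bistable synapse \cite{GMG}, and the cost of driving a network through memories that are already stored is studied in \cite{Roo}. We know of no earlier result on the least stimulation that writes several memories into such a network.

Here we prove lower bounds on the airtime and construct campaigns that meet them, for a large society that forgets slowly. The analysis in \cite{BCK} suggests that each additional pattern must be paid for. We show that this is a property of the schedule. If the coupling is strong and the load is slightly below an explicit critical value, then to leading order only the first memory costs anything. The campaign that achieves this broadcasts auxiliary patterns in very short pulses, and it needs exact knowledge of the model.

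Two general ideas are borrowed from control theory. Fast switching between signals imitates their average \cite{War}. Instabilities allow small inputs to have large effects \cite{OGY,SOGY}. The feedback by which a single memory reinforces itself was observed in \cite{BCK}. The new ingredient is a way to make one memory produce a second, independent one.

Section~\ref{model} defines the model and the price of a task, and Section~\ref{results} states the results. Section~\ref{slow} provides one tool for lower bounds and one for constructions. Sections~\ref{first}--\ref{many} treat three scenarios of increasing complexity. The estimates involving noise, and one expansion, are in the appendices.

\section{The model}\label{model}

Each of $N$ agents has a preference field $u_i$ and expresses the opinion $v_i=\erf(u_i)$. As in \cite{BCK},
\begin{align}
\dot u_i&=-u_i+I_i+\sum_{j\ne i}J_{ij}v_j+\eta_i,\label{u}\\
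J_{ij}(t)&=\frac{J_0\gamma}{N}\int_0^t e^{-\gamma(t-s)}v_i(s)v_j(s)\,ds.\label{J}
\end{align}
Here $I$ is the external signal, $1/\gamma$ is the memory time, and the $\eta_i$ are independent white noises of variance $\sigma^2\ge0$. The initial fields are independent $\mathcal N(0,\sigma^2/2)$ variables. The matrix $J$ includes its diagonal, which is $O(1/N)$.

We write $\langle v,v'\rangle=N^{-1}\sum_i v_iv_i'$, $\|v\|^2=\langle v,v\rangle$ and $(v\otimes v')v''=v\langle v',v''\rangle$. For matrices, $\|\cdot\|$ is the operator norm. Set
\[
\kappa=\frac{2}{\sqrt{\pi(1+\sigma^2)}},\qquad \Lambda=\kappa J_0,\qquad G(x)=\erf\Big(\frac{\sqrt\pi}{2}x\Big).
\]
We call $\Lambda$ the coupling strength. The function $G$ is odd, increasing and concave on $[0,\infty)$, and $G'(x)=e^{-\pi x^2/4}$. For $x\ge0$ we shall use
\begin{equation}\label{G}
0\le x-G(x)\le x^3/3,\qquad G(x)\ge0.78\min(x,1),\qquad G(2)>0.98.
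\end{equation}

\subsection{Hopfield couplings and recall}

The news items are $p$ patterns $\xi^1,\dots,\xi^p$ of independent uniform signs, known to the campaigner. All statements hold for almost every realisation of the patterns, with $p$ fixed as $N\to\infty$. The Hopfield matrix is $J^H=\sum_\mu\xi^\mu\otimes\xi^\mu$. Its $p$ nonzero eigenvalues tend to $1$.

In \cite{BCK} recall is tested with frozen couplings, and it corresponds to a nonzero solution of $h=\kappa JG(h)$. There is no such solution if $\|\kappa J\|<1$. If $\kappa J=aJ^H$ with $a>1$, each pattern is recalled with overlap $m(a)$, the positive root of $m=G(am)$. Define
\[
w(a)=\frac{a}{m(a)^2}=\frac{x}{G(x)^3},\qquad x=am(a).
\]
For $a\ge5$ we have $x>2$, so $m(a)^2>0.96$ and $G(x)>3xG'(x)$. Hence $w(5)<5.3$, and $w$ increases on $[5,\infty)$.

\subsection{Campaigns and their price}

A \emph{campaign} is a piecewise constant signal, fixed in advance, which at each time is either $0$ or $I_0\zeta$ for some $\zeta\in\{\pm1\}^N$. The vectors $\zeta$ need not be among the news items. The \emph{airtime} $\mathcal A$ is the total time during which the signal is on. We consider two tasks, each with a tolerance $\eps$.
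\begin{itemize}
\item \emph{First memory:} reach $\|\kappa J\|\ge1-\eps$.
\item \emph{Write and hold:} given $a>1$ and $T\ge0$, obtain $\|\kappa J(t)-aJ^H\|\le\eps$ throughout a time interval of length $T/\gamma$.
\end{itemize}
Both tasks start from $J=0$, and the couplings are never frozen.

A number $D$ is \emph{achievable} if for every $\eps>0$ there is $S<\infty$ with the following property. For all small $\gamma$ and all $N\ge N_0(\gamma)$, some campaign with
\[
\mathcal A\le\frac{D+\eps}{\kappa I_0\gamma}
\]
completes the task by time $S/\gamma$ with probability at least $1-\eps$. The \emph{price} of a task is the infimum of the achievable numbers. We denote the two prices by $D_1$ and $D(p,a,T)$.

Our lower bounds hold for every $I_0$. For the upper bounds we assume throughout that $I_0$ exceeds a constant depending only on $J_0,\sigma,p,a$.

\section{Results overview}\label{results}

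For $0\le\lambda<L$, and for $0\le\lambda<1$ respectively, let
\[
\psi_L(\lambda)=\inf_{\substack{x>0\\ LG(x)^2>\lambda}}\frac{|x-\lambda G(x)|}{LG(x)^2-\lambda},\qquad
\psi(\lambda)=\min_{x>0}\frac{x-\lambda G(x)}{G(x)^2}.
\]
Put $C_*=\int_0^1\psi(\lambda)\,d\lambda$. Numerically, $C_*\approx0.94$.

\medskip\noindent
1. \emph{One memory.} Its price can be found exactly at every coupling strength that allows recall.

\begin{theorem}\label{t1}
If $\Lambda>1$, then $D_1=\int_0^1\psi_\Lambda(\lambda)\,d\lambda\ge C_*/\Lambda$. As $\Lambda\to\infty$, $D_1=C_*/\Lambda+O(\Lambda^{-2})$.
\end{theorem}

\noindent
2. \emph{Upkeep.} The least long-run fraction of time on air is
\[
\theta_*=\frac1{\kappa I_0}\lim_{T\to\infty}\frac{D(p,a,T)}{T}.
\]
It is the counterpart of $\theta_{\min}$ when all campaigns are allowed and all $p$ patterns must be kept.

\begin{theorem}\label{t2}
Let $a>1$ and $q=pa/\Lambda$. If $q>1$, the write-and-hold task has infinite price. If $q<1$, then
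\[
\theta_*=\frac1{\kappa I_0}\max\big\{0,\;G^{-1}(\sqrt q)-a\sqrt q\big\}.
\]
In particular, $\theta_*=0$ if and only if $p\,w(a)\le\Lambda$.
\end{theorem}

The minimum of $w$ is about $1.79$, so upkeep can be free for up to about $0.557\Lambda$ patterns. For $p=1$ this is the condition for a self-sustained fixed point, whose analogue for $\tanh$ appears in \cite{CA}.

\medskip\noindent
3. \emph{Many memories.} Almost up to the same critical load, the writing of further patterns is free as well. This is our main result.

\begin{theorem}\label{t3}
There is an absolute constant $C$ such that, whenever $a>1$ and $p\,w(a)\le\Lambda-61$,
\[
\frac{C_*}{\Lambda}\le D(p,a,T)\le\frac{C_*}{\Lambda}+\frac{C}{\Lambda^2}\qquad\text{for all }T\ge0.
\]
If one also requires $\kappa J$ to stay within $\eps$ of a nonnegative, time-dependent multiple of $J^H$ throughout the campaign, the price is at least $pC_*/\Lambda$.
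\end{theorem}

The couplings computed in \cite{BCK} are multiples of $J^H$ when the cycle is short compared with the memory time. Theorem~\ref{t3} therefore improves on every protocol of that kind by a factor $p(1-O(1/\Lambda))$. By Theorem~\ref{t1}, the constant $C_*$ cannot be lowered. By Theorem~\ref{t2}, the condition on the load is sharp except for the additive constant $61$, since the price grows linearly in $T$ when $p\,w(a)>\Lambda$.

\section{Dynamics on the memory time scale}\label{slow}

\subsection{A balance inequality}

Let $z$ solve $\dot z=-z+\kappa\eta$ with $z(0)=\kappa u(0)$, and put $h=\kappa u-z$. The $z_i$ are independent stationary Gaussian processes. With $g(x)=\erf(x/\kappa)$ we have $v=g(h+z)$ and $\E\,g(x+z_i(t))=G(x)$. Equation~\eqref{u} becomes
\begin{equation}\label{h}
\dot h=-h+F+\kappa I,\qquad h(0)=0,\qquad F_i=\kappa\sum_{j\ne i}J_{ij}v_j.
\end{equation}
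Note that $\|F\|_\infty\le\Lambda$, so $\|h\|_\infty\le\Lambda+\kappa I_0$. Define a positive semidefinite matrix $K$ and a remainder $R$ by
\begin{equation}\label{K}
\dot K=\gamma\big(\Lambda\,G(h)\otimes G(h)-K\big),\qquad K(0)=0,\qquad R=F-KG(h).
\end{equation}
The next lemma, proved in \ref{appA}, says that the noise only replaces $g$ by $G$.

\begin{lemma}\label{noise}
Fix $S$, $I_0$ and $d$. Let $\|I\|_\infty\le I_0$, and let $I$ be either deterministic, or adapted to the noise with values in a deterministic subspace of dimension $d$. Then, uniformly over such signals,
\[
\E\Big[\sup_{t\le S/\gamma}\|\kappa J-K\|+\gamma\int_0^{S/\gamma}\|R\|\,dt\Big]\to0\qquad(\gamma\to0,\ N\to\infty).
\]
\end{lemma}

Put $r=\|h\|$. The function $y\mapsto G(\sqrt y)^2$ is concave, because its derivative $G(x)G'(x)/x$ at $x=\sqrt y$ decreases. Jensen's inequality gives $\|G(h)\|\le G(r)$. By \eqref{h} and \eqref{K}, almost everywhere,
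\begin{equation}\label{tr}
\dot r\le-r+\|K\|G(r)+\kappa\|I\|+\|R\|,\qquad
\frac{d}{dt}\tr K\le\gamma\big(\Lambda G(r)^2-\tr K\big).
\end{equation}
Integrating the first inequality shows that every campaign satisfies
\begin{equation}\label{bal}
\gamma\int_{t_0}^{t_1}\big(r-\|K\|G(r)\big)\,dt\le\kappa I_0\gamma\,\mathcal A+o(1).
\end{equation}
Here $o(1)$ tends to zero in probability, uniformly in $0\le t_0\le t_1\le S/\gamma$. In the lower bounds we work on the event that the task succeeds and the errors in Lemma~\ref{noise} are small. This event has positive probability.

\subsection{Plans}

For the constructions we prescribe the opinions and pay for the signal needed to enforce them. Fix $n\ge0$, and assign agent $i$ to the class
\[
\omega_i=(i\bmod2^n,\xi_i^1,\dots,\xi_i^p)\in\Omega=\{0,\dots,2^n-1\}\times\{\pm1\}^p.
\]
The class frequencies tend to the uniform law, which we use to define $\langle\cdot,\cdot\rangle$ and $\otimes$ on $\mathbb R^\Omega$. A kernel $W$ on $\Omega$ acts by averaging, and it is identified with the matrix $W(\omega_i,\omega_j)/N$.

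A \emph{plan} consists of finitely many states $h^j(s)\in\mathbb R^\Omega$ and time shares $\pi_j(s)\ge0$ with $\sum_j\pi_j\le1$. They are piecewise continuous in the slow time $s=\gamma t\in[0,S]$. The remaining time is spent in the state $0$. The couplings and the cost of the plan are given by
\begin{equation}\label{plan}
\begin{aligned}
W'&=\Lambda\sum_j\pi_j\,G(h^j)\otimes G(h^j)-W,\\
\text{cost}&=\int_0^S\sum_j\pi_j\,\|h^j-WG(h^j)\|_\infty\,ds.
\end{aligned}
\end{equation}
Thus time spent at an \emph{equilibrium}, meaning a solution of $h=WG(h)$, costs nothing, whether or not the equilibrium is stable. In \ref{appB} we prove that plans can be carried out in the noisy model.

\begin{lemma}\label{real}
Consider a plan with $W(0)=0$, cost $D$ and $\|h^j\|_\infty\le B$. Let $\kappa I_0\ge B+\Lambda+1$ and $\eps>0$. For all small $\gamma$ and all $N\ge N_0(\gamma)$ there is a campaign with $\kappa I_0\gamma\mathcal A\le D+\eps$ such that
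\[
\sup_{t\le S/\gamma}\|\kappa J(t)-W(\gamma t)\|\le\eps
\]
with probability at least $1-\eps$.
\end{lemma}

Two observations simplify the design of plans.

First, we may pretend that $W$ makes small jumps. For given states and shares, the equation for $W$ is linear. Omitting a jump $E$ at time $s_0$ therefore changes $W$ by $e^{-(s-s_0)}E$, and it changes the cost by at most the largest absolute entry of $E$. We call a transition \emph{free with share $\pi$} if it can be made with total share at most $\pi$, and with cost and total jump size as small as we wish. Free transitions can be concatenated.

Second, suppose that the couplings and opinion vectors of two plans lie in mutually orthogonal subspaces. Then the plans do not interact in \eqref{plan}. They can run at the same time if their shares add up to at most $1$.

\section{Writing a first memory}\label{first}

An \emph{item} is a nonzero vector $e\in\{0,\pm1\}^\Omega$. Its mass is $\rho(e)=\langle e,e\rangle$, and $P_e=e\otimes e/\rho(e)$ is the projection on it. We say that $e$ is at \emph{level} $\lambda$ if $W=\lambda P_e$. Using the state $xe$ with share $\pi$ preserves this form, and gives
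\begin{equation}\label{one}
\lambda'=LG(x)^2-\lambda,\qquad L=\pi\Lambda\rho(e),\qquad\text{cost rate}=\pi|x-\lambda G(x)|.
\end{equation}
If $\lambda>1$, the choice $x=\lambda m(\lambda)$ costs nothing and yields $\lambda'=m(\lambda)^2(L-w(\lambda))$. So the following moves are free:
\begin{itemize}
\item \emph{holding} $e$ at a level $\lambda>1$, with share $w(\lambda)/(\Lambda\rho(e))$;
\item \emph{raising} $e$ from level $5$ to $\lambda>5$, with any share for which $L>w(\lambda)$;
\item \emph{lowering} $e$, or \emph{dropping} it to level $0$, with share $0$.
\end{itemize}
Starting from level $0$ is not free.

\begin{lemma}\label{ignite}
Let $L=\Lambda\rho(e)>\lambda_1$. Plans lead from $0$ to $\lambda_1P_e$ at a cost arbitrarily close to $\int_0^{\lambda_1}\psi_L$, with states bounded in terms of $L$ and $\lambda_1$. Moreover, $\int_0^5\psi_L\le C_*/L+O(L^{-2})$ for $L\ge25$.
\end{lemma}

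\begin{proof}
Any fixed $x$ with $LG(x)^2>\lambda_1$ shows that $\psi_L$ is bounded on $[0,\lambda_1]$. The ratio defining $\psi_L$ is at least $(x-\lambda_1)/L$, so only a bounded range of $x$ matters. As $\psi_L$ is upper semicontinuous, there is a continuous $\chi>\psi_L$ with almost the same integral.

Near each $\lambda$, a single $x$ makes the ratio smaller than $\chi$, with denominator bounded away from zero. By compactness a step function $x(\lambda)$ does so on all of $[0,\lambda_1]$. Use it in \eqref{one} with $\pi=1$. The level reaches $\lambda_1$ in finite time, at a cost of at most $\int\chi$. The last assertion is checked in \ref{appC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Lemmas~\ref{real} and~\ref{ignite}, with $e=\xi^1$ and $\lambda_1=1$, give $D_1\le\int_0^1\psi_\Lambda$.

For the converse, let $\dot A=\gamma(\Lambda G(r)^2-A)$ and $A(0)=0$. By \eqref{tr}, $\|K\|\le\tr K\le A$. A successful campaign therefore brings $A$ to $1-2\eps$. Until it first does so,
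\[
r-\|K\|G(r)\ge r-AG(r)\ge\psi_\Lambda(A)\,\dot A/\gamma.
\]
If $\dot A>0$, the last inequality is the definition of $\psi_\Lambda$. Otherwise it holds because $r-AG(r)\ge0$. Now \eqref{bal} gives $\kappa I_0\gamma\mathcal A\ge\int_0^{1-2\eps}\psi_\Lambda-o(1)$, and we let $\eps\to0$.

The remaining statements follow from $\psi_\Lambda\ge\psi/\Lambda$ and Lemma~\ref{ignite}.
\end{proof}

\section{Keeping several memories alive}\label{keep}

Let $\phi(y)=G^{-1}(\sqrt y)-a\sqrt y$ on $[0,1)$. With $x=G^{-1}(\sqrt y)$,
\[
2\phi'(y)=\frac{e^{\pi x^2/4}-1}{x}\cdot\frac{x}{G(x)}-\frac{a-1}{G(x)}.
\]
This increases with $x$, so $\phi$ is convex. Also $\phi(y)\le0$ exactly when $y\le m(a)^2$. Hence $\phi_+=\max(\phi,0)$ is nondecreasing, and $\phi_+(q)=0$ exactly when $p\,w(a)\le\Lambda$.

\begin{proof}[Proof of Theorem~\ref{t2}]
On the holding interval, $\|K\|\le a+2\eps$ and $\tr K\ge p(a-2\eps)$. Since always $\tr K\le\Lambda$, the task is impossible for small $\eps$ if $q>1$.

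Let $q<1$, and let $\bar y$ be the average of $G(r)^2$ over the holding interval. Integrating the second inequality in \eqref{tr}, and using $0\le\tr K\le\Lambda$, we get
\[
\bar y\ge\frac{p(a-2\eps)}{\Lambda}-\frac1T.
\]
The integrand of \eqref{bal} is at least $\phi(G(r)^2)-2\eps$. By Jensen's inequality, $\kappa I_0\gamma\mathcal A\ge T(\phi(\bar y)-2\eps)-o(1)$. Letting $\eps\to0$ gives
\[
D(p,a,T)\ge T\,\phi_+(q-1/T)\qquad(T>1/q).
\]

For the upper bound, give each of the orthogonal items $\xi^\mu$ the share $1/p$, so that $L=\Lambda/p$ in \eqref{one}. A constant $x$ with $G(x)^2>q$ brings all levels to $a$ at a finite cost, independent of $T$. If $\phi(q)>0$, continue with $x=G^{-1}(\sqrt q)$. The levels then stay at $a$, and the total cost rate is $\phi(q)$. If $\phi(q)\le0$, hold each item for free with share $w(a)/\Lambda\le1/p$. By Lemma~\ref{real}, $D(p,a,T)\le T\phi_+(q)+O(1)$.
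\end{proof}

\section{Writing many memories}\label{many}

\subsection{One memory generates another}

The mechanism involves a group that holds a memory and a group that is neutral. A tiny coupling between them grows by itself, until the second group follows the first. Because the newcomers joined late, the two groups have different histories, and the couplings have rank two. This allows an equilibrium in which the newcomers keep their opinion while the first group is weakly opposed to them. Time spent there dissolves the tie between the groups, and each is left with a memory of its own.

\begin{lemma}[Copying]\label{copy}
Let $e,f$ be items with disjoint supports and $\rho(f)\le\rho(e)$. Suppose that $\pi=25/(\Lambda\rho(f))\le1$. Then the transition
\[
5P_e\longrightarrow5P_e+5P_f
\]
is free with share $\pi$. It takes place in the span of $e$ and $f$, with states bounded by $2\Lambda$.
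\end{lemma}

\begin{proof}
Put $L=\pi\Lambda\rho(e)\ge25$, and write
\[
W=\pi\Lambda\big[\alpha\,e\otimes e+\beta\,f\otimes f+c\,(e\otimes f+f\otimes e)\big].
\]
With $X=G(x)$ and $Y=G(y)$, the state $xe+yf$ is an equilibrium if
\begin{equation}\label{eq}
x=L\alpha X+25cY,\qquad y=LcX+25\beta Y.
\end{equation}
Fix $0<\tau\le1/(10L)$. A \emph{step} consists of choosing an equilibrium of the current $W$ and using it with share $\pi$ for a slow time $-\ln(1-\tau)$. Its effect is
\begin{equation}\label{step}
(\alpha,\beta,c)\mapsto(1-\tau)(\alpha,\beta,c)+\tau(X^2,Y^2,XY).
\end{equation}
During a step $W$ moves by $O(\tau)$, so the step costs $O(\tau^2)$. We shall use $O(1/\tau)$ steps. Throughout, $\alpha,\beta\in[0,1]$ and $|c|\le1$.

First raise $e$ to level $0.9L$, which is free since $w(0.9L)<L$. Then make a jump to $(\alpha,\beta,c)=(0.9,0,c_0)$, with $0<c_0<0.01$.

\smallskip\noindent
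\emph{Phase I: recruitment.} This phase runs while $c<0.3$. It preserves
\[
\alpha\ge0.9,\qquad c\ge c_0,\qquad c-\beta\le0.09.
\]
The right side of \eqref{eq} maps $[2,2L]\times[0,2L]$ into itself, so Brouwer's theorem gives an equilibrium there. It has $X>0.98$, which preserves $\alpha\ge0.9$, and it has $y\ge0.98Lc$. By \eqref{G}, $XY\ge0.74\min(Lc,1)$. Also $c\le0.3\min(Lc,1)$. Hence each step increases $c$ by at least $0.4\tau\min(Lc_0,1)$.

If $c\le0.085$, then $c-\beta\le0.085+\tau\le0.09$ after the step. If $c>0.085$, then $y>2$, so $XY-Y^2\le0.02$ and \eqref{step} again preserves $c-\beta\le0.09$.

The phase therefore ends after $O(1/\tau)$ steps, with
\begin{equation}\label{inv}
\beta\ge0.21,\qquad0<c\le0.31,\qquad c\le0.35\,\alpha.
\end{equation}

\smallskip\noindent
\emph{Phase II: detachment.} This phase runs while $Lc>2$, and it preserves \eqref{inv}. We seek an equilibrium of the form $xe-yf$. On $[0,1]\times[2,25]$ consider the map
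\[
(x,y)\mapsto\big(G^{-1}(\tilde X),\;25\beta G(y)-Lc\tilde X\big),\qquad
\tilde X=\frac{x+25cG(y)}{L\alpha}.
\]
Since $L\alpha>2/0.35$, we have $0\le\tilde X\le0.175+0.35<G(1)$. Moreover,
\[
Lc\tilde X\le0.35\,(1+25\cdot0.31)<3.1,\qquad25\beta G(y)>5.1.
\]
So the rectangle is mapped into itself. A fixed point has $G(x)=\tilde X$, and $(x,-y)$ then solves \eqref{eq}.

For this equilibrium, $XY\le0$ and $Y^2>0.96$ in \eqref{step}. The new $c$ is at most $(1-\tau)c$, while the new $\alpha$ is at least $(1-\tau)\alpha$. Thus $c/\alpha$ does not increase. The new $c$ is at least $c-2\tau>0$, and $\beta$ stays at least $0.21$. So \eqref{inv} is preserved, and $c$ decreases geometrically. After $O(1/\tau)$ steps,
\begin{equation}\label{inv2}
0<Lc\le2,\qquad L\alpha\ge5,\qquad25\beta\ge5.
\end{equation}
The bound on $L\alpha$ holds because $L\alpha>2/0.35$ before the last step.

\smallskip\noindent
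\emph{Phase III: opposition.} This phase runs while $c>0$. By \eqref{inv2}, the map
\[
(x,y)\mapsto\big(L\alpha G(x)-25cG(y),\;25\beta G(y)-LcG(x)\big)
\]
sends $[2,L]^2$ into itself, since both components lie between $4.9-2$ and $L$. A fixed point gives an equilibrium $xe-yf$ with $X^2,Y^2>0.96$ and $XY<-0.96$. Each step preserves the lower bounds on $\alpha$ and $\beta$ in \eqref{inv2}, and it lowers $c$ by at least $0.96\tau$. After $O(1/\tau)$ steps $-\tau\le c\le0$, and a jump sets $c=0$.

\smallskip
Now $W=L\alpha P_e+25\beta P_f$, with both levels at least $5$. Lower each level to $5$ and hold it there. This needs a share of at most $2w(5)/(\Lambda\rho(f))<\pi$.

For fixed $c_0$ the total cost is $O(\tau)$, and the jumps have size $O(c_0+\tau)$. Choosing first $c_0$ and then $\tau$ small completes the proof.
\end{proof}

If $\rho(e)=\rho(f)$, the items $e+f$ and $e-f$ are orthogonal, and $P_e+P_f=P_{e+f}+P_{e-f}$. After copying we can hold $e+f$ and drop $e-f$. Hence the \emph{extension}
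\begin{equation}\label{ext}
5P_e\longrightarrow5P_{e+f}
\end{equation}
is also free with share $25/(\Lambda\rho(f))$. In both moves the signs of $f$ are arbitrary. They enter through the small initial jump, and this is how new content is written.

\subsection{The complete campaign}

\begin{proof}[Proof of Theorem~\ref{t3}]
Since $a>1$, Theorem~\ref{t1} gives $D(p,a,T)\ge D_1\ge C_*/\Lambda$.

For the upper bound, note that $\Lambda>61$, and choose $n\ge1$ with $25\le2^{-n}\Lambda<50$. Let $b_k$ be the indicator of the classes whose first coordinate is less than $2^k$. Its mass is $2^{k-n}$.

\smallskip\noindent
\emph{Stage 1: pay for one item.} Use Lemma~\ref{ignite} to bring $1-b_0$ to level $5$, leaving the group $b_0$ neutral. Here $L=(1-2^{-n})\Lambda\ge\max(\Lambda/2,\Lambda-50)$. The cost is therefore at most $C_*/\Lambda+O(\Lambda^{-2})$, with an absolute implied constant. All later stages are free.

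\smallskip\noindent
\emph{Stage 2: move the memory to half of the society.} Copy $1-b_0$ to $b_0$, with share $25/(2^{-n}\Lambda)\le1$. Hold $b_0$ and drop $1-b_0$. Then use \eqref{ext} to extend $b_k$ to $b_{k+1}$ for $k=0,\dots,n-2$. We reach $W=5P_b$, where $b=b_{n-1}$ has mass $1/2$.

\smallskip\noindent
\emph{Stage 3: add the patterns one at a time.} Suppose that
\[
W=5P_b+a\sum_{\nu<\mu}P_{\xi^\nu}.
\]
Put $e=(1-b)\xi^\mu$ and $f=b\,\xi^\mu$, with entrywise products. The items $b,e,f,\xi^1,\dots,\xi^{\mu-1}$ are mutually orthogonal in $\mathbb R^\Omega$. Hold the earlier patterns, with total share $(\mu-1)w(a)/\Lambda$, and meanwhile do the following.
\begin{enumerate}
\item Copy $b$ to $e$, with share $50/\Lambda$. Afterwards hold $b$, with share $2w(5)/\Lambda<11/\Lambda$.
\item Extend $e$ to $e+f=\xi^\mu$, with share $50/\Lambda$.
\item Lower or raise $\xi^\mu$ to level $a$, with share at most $(w(a)+1)/\Lambda$.
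\end{enumerate}
The total share never exceeds $(p\,w(a)+61)/\Lambda\le1$. This completes the induction step.

\smallskip\noindent
\emph{Stage 4: hold.} Drop $b$ while holding the $p$ patterns, so that $W=aJ^H$. Keep holding them for a slow time $T$.

\smallskip
All states used are bounded in terms of $\Lambda$ and $a$. Omitting the jumps and applying Lemma~\ref{real} proves the upper bound.

Finally, suppose that $\kappa J$ stays within $\eps$ of nonnegative multiples of $J^H$. Then the $p$ largest eigenvalues of $K$ differ by at most $4\eps$. By \eqref{tr},
\[
\|K(t)\|\le\frac{\tr K(t)}p+4\eps\le\lambda(t):=4\eps+\frac{\gamma\Lambda}{p}\int_0^tG(r)^2\,dt'.
\]
A successful campaign brings $\lambda$ to $1$. Until then,
\[
r-\|K\|G(r)\ge\psi(\lambda)G(r)^2=\frac{p}{\gamma\Lambda}\,\psi(\lambda)\dot\lambda.
\]
By \eqref{bal}, $\kappa I_0\gamma\mathcal A\ge(p/\Lambda)\int_{4\eps}^1\psi-o(1)$. Letting $\eps\to0$ gives $pC_*/\Lambda$.
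\end{proof}

\section{Conclusions}

We have determined how far the broadcasting protocols of \cite{BCK} can be improved in a large society that forgets slowly. Bringing any memory to the recall threshold takes an airtime of at least
\[
\frac{C_*}{\kappa I_0\gamma\Lambda}=\frac{\pi C_*}{4}\,\frac{1+\sigma^2}{\gamma J_0I_0}
\]
to leading order. At strong coupling, asymptotically the same airtime writes and maintains any number of patterns up to an additive constant below $\Lambda/w(a)$. Above this load a positive fraction of all time must be spent on air, and Theorem~\ref{t2} gives that fraction. In our construction the paid stage does not involve the news at all. It creates one self-sustained memory, and the society then amplifies arbitrarily weak traces of the news.

These results describe what is possible in principle. The campaign of Theorem~\ref{t3} becomes longer as its price approaches the stated bound. It uses unstable states, and for a signal fixed in advance our proof needs $N$ exponentially large in $1/\gamma$. A signal of variable amplitude that responds to the observed opinions needs no relation between $N$ and $\gamma$ (\ref{appB}). Theorems~\ref{t1} and~\ref{t2} cover the coupling $J_0=6$ simulated in \cite{BCK}, but Theorem~\ref{t3} does not. We have not determined the price in the window $\Lambda-61<p\,w(a)\le\Lambda$, nor the price when only the $p$ news items themselves may be broadcast.

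\appendix

\section{Averaging over the noise}\label{appA}

We prove Lemma~\ref{noise}. Put
\[
\zeta(t)=v(t)-G(h(t)),\qquad Z=\gamma\int_0^{S/\gamma}\zeta\otimes\zeta\,dt,
\]
and note that $\|\zeta\|_\infty\le2$. Since $v\otimes v-G(h)\otimes G(h)=\zeta\otimes v+G(h)\otimes\zeta$, the Cauchy--Schwarz inequality gives $\|\kappa J-K\|\le2\Lambda\|Z\|^{1/2}$ at all times up to $S/\gamma$. Next,
\[
\|R\|\le\|\kappa J-K\|+\|K\zeta\|+\Lambda/N,
\]
where the last term accounts for the diagonal of $J$. By Cauchy--Schwarz in $t$,
\[
\gamma\int\|K\zeta\|\,dt\le\Lambda\gamma^2\iint|\langle G(h(s)),\zeta(t)\rangle|\,dt\,ds\le\Lambda S^{3/2}\|Z\|^{1/2}.
\]
It thus suffices to show that $\E\|Z\|^2\to0$. We use
\begin{equation}\label{HS}
\|Z\|^2\le\tr Z^2=\gamma^2\iint\langle\zeta(s),\zeta(t)\rangle^2\,ds\,dt.
\end{equation}

Fix $\ell,\delta>0$, let $s\le t-\ell$, and condition on the history up to time $t-\ell$. Since $\|\kappa\dot J\|\le\gamma\Lambda$, equation \eqref{h} shows that $h(t)$ is within $\Lambda(\gamma\ell+1/N)$ of
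\[
e^{-\ell}h(t-\ell)+\kappa J(t-\ell)\int_{t-\ell}^te^{-(t-t')}v(t')\,dt'+\kappa\int_{t-\ell}^te^{-(t-t')}I(t')\,dt'.
\]
The first term is known. The known matrix $\kappa J(t-\ell)$ is positive semidefinite with trace at most $\Lambda$, so at most $\Lambda/\delta$ of its eigenvalues exceed $\delta$. The second term is therefore within $\delta$ of a known ball of radius $\Lambda$ and dimension at most $\Lambda/\delta$. The third term is either known or lies in a known ball of radius $\kappa I_0$ and dimension $d$.

Taking $\delta$-nets of these balls, we find known vectors $y_1,\dots,y_M$ such that $h(t)$ is within $3\delta+\Lambda(\gamma\ell+1/N)$ of one of them. The number $M$ does not depend on $N$ or $\gamma$.

Let $z''$ be an independent copy of $z(0)$, and set $z'=z(t)-e^{-\ell}(z(t-\ell)-z'')$. Then $z'$ has the stationary law and is independent of the history up to $t-\ell$. Also $\E\|z(t)-z'\|^2=O(e^{-2\ell})$. For each $j$, the quantity
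\[
\langle\zeta(s),\,g(y_j+z')-G(y_j)\rangle
\]
is conditionally an average of $N$ independent centred variables, each of variance at most $4$. The largest of the $M$ squares thus has expectation at most $4M/N$. As $g$ and $G$ are Lipschitz,
\[
\E\langle\zeta(s),\zeta(t)\rangle^2\le C'\big(M/N+\delta^2+\gamma^2\ell^2+e^{-2\ell}\big),
\]
where $C'$ depends only on $\Lambda$ and $\sigma$. The pairs with $|t-s|<\ell$ contribute $O(S\gamma\ell)$ to \eqref{HS}. Let $\gamma\to0$ and $N\to\infty$, and then $\delta\to0$ and $\ell\to\infty$. \qed

\section{From plans to campaigns}\label{appB}

We prove Lemma~\ref{real} in four steps.

\smallskip\noindent
\emph{One state at a time.} Cut $[0,S]$ into short intervals, and freeze the states and shares on each. Visit $h^j$ for a fraction $\pi_j$ of the interval, and $0$ for the rest. As the mesh tends to zero, $W$ converges uniformly and the cost converges, by Riemann approximation in \eqref{plan}. We may therefore assume that the plan is a single step function $h^*(s)$ with share $1$.

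\smallskip\noindent
\emph{A feedback signal.} Let $V\subset\mathbb R^N$ consist of the vectors that are constant on classes, and let $\Pi$ be the averaging projection on $V$. Interpolate the jumps of $h^*(\gamma t)$ linearly to obtain a continuous path $k(t)\in V$ with $k(0)=0$, $\|k\|_\infty\le B$ and $\|\dot k\|_\infty\le1$. It equals $h^*(\gamma t)$ outside a set of times whose measure stays bounded as $\gamma\to0$. Apply the signal
\[
\kappa I^{\rm fb}=\dot k+k-\Pi F.
\]
It lies in $V$ and satisfies $\|I^{\rm fb}\|_\infty\le I_0$, so Lemma~\ref{noise} applies.

The deviation $\Delta=h-k$ obeys $\dot\Delta=-\Delta+(1-\Pi)(KG(h)+R)$, with $\Delta(0)=0$. Put $U(t)=\gamma\int_0^t\|\Delta\|$. Since $G(k)\in V$, we have $\|(1-\Pi)G(h)\|\le\|\Delta\|$. By \eqref{K}, $\|(1-\Pi)K\|\le\Lambda U$. Integrating the equation for $\Delta$ gives
\[
U(t)\le\gamma\Lambda\int_0^tU+\gamma\int_0^t\|R\|.
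\]
Gronwall's inequality yields $\E\,U(S/\gamma)\le e^{\Lambda S}\,\E\,\gamma\int\|R\|\to0$. Comparing \eqref{K} with \eqref{plan}, we get $\|K(t)-W(\gamma t)\|\le2\Lambda U(S/\gamma)+O(\gamma)$. Hence $\kappa J(t)-W(\gamma t)\to0$ uniformly, in probability.

Outside the interpolation times, $\kappa I^{\rm fb}$ differs from $h^*-WG(h^*)$ by a vector of $V$ with norm at most $\|K-W\|+\Lambda\|\Delta\|+\|R\|$. The class frequencies tend to $1/|\Omega|$. So the norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are uniformly equivalent on $V$, and the action of $W$ on $V$ tends to its action on $\mathbb R^\Omega$. It follows that
\[
\kappa\gamma\,\E\int_0^{S/\gamma}\|I^{\rm fb}\|_\infty\,dt\to D.
\]
Up to this point the limits $\gamma\to0$ and $N\to\infty$ may be taken in any order.

\smallskip\noindent
\emph{Removing the feedback.} Fix a small $\gamma$. Constants may now depend on $\gamma$, but not on $N$. In the norm $\sup_t\|\cdot\|$, the field $F$ is a Lipschitz function of the path $v$. By Gronwall's inequality, the value of $I^{\rm fb}(t)$ on each class is a Lipschitz function of the path $z$.

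A shift of the Gaussian initial data and noise with Cameron--Martin norm $1$ changes $z$ by $O(N^{-1/2})$ in this norm, because of the factor $1/N$ in $\|\cdot\|^2$. By the Gaussian Poincar\'e inequality \cite{Bog}, a function that is $c$-Lipschitz under such shifts has variance at most $c^2$. The deterministic signal $\bar I=\E I^{\rm fb}$ thus satisfies $\E\|I^{\rm fb}(t)-\bar I(t)\|^2=O(1/N)$, uniformly in $t\le S/\gamma$. Also $\|\bar I\|_\infty\le\E\|I^{\rm fb}\|_\infty\le I_0$.

For two signals $I,\tilde I$ and the same noise, Gronwall's inequality applied to \eqref{h} gives
\begin{equation}\label{gron}
\sup_t\big(\|h-\tilde h\|+\|J-\tilde J\|\big)\le C_\gamma\sup_t\Big\|\int_0^t(I-\tilde I)\Big\|.
\end{equation}
So $\bar I$ produces the same couplings as $I^{\rm fb}$ when $N\to\infty$.

\smallskip\noindent
\emph{Binary pulses.} Cut time into intervals of length $\delta$, and let $\iota$ be the average of $\bar I$ over one of them. If $\iota\ne0$, then $\iota/\|\iota\|_\infty$ is a convex combination of sign vectors. Broadcast these vectors at amplitude $I_0$, in the corresponding proportions, for a total time $\delta\|\iota\|_\infty/I_0\le\delta$. Stay silent for the rest of the interval.

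This campaign has the same integral as $\bar I$ over each interval, and its airtime is at most $I_0^{-1}\int\|\bar I\|_\infty$. The right side of \eqref{gron} is $O(\delta)$, and taking $\delta$ small completes the proof. \qed

\section{The first memory at strong coupling}\label{appC}

We show that $\int_0^5\psi_L\le C_*/L+O(L^{-2})$. The choice $x=2$ bounds $\psi_L$ on $[0,5]$ for all $L\ge25$, so we may assume $L>53$.

Let $d=1-\lambda\in[18/L,1]$. Testing $x=\sqrt d$ and using \eqref{G} gives $\psi(\lambda)\le3\sqrt d$. A minimiser $x_*$ for $\psi(\lambda)$ satisfies $d/G(x_*)\le\psi(\lambda)$, so $G(x_*)^2\ge d/9$. Hence
\[
\psi_L(\lambda)\le\frac{\psi(\lambda)}{L}\Big(1-\frac9{Ld}\Big)^{-1}\le\frac{\psi(\lambda)}L+\frac{54}{L^2\sqrt d}.
\]
This range contributes at most $C_*/L+108/L^2$.

If $|\lambda-1|\le18/L$, the choice $x=2/\sqrt L$ gives $\psi_L=O(L^{-3/2})$. This range contributes $O(L^{-5/2})$.

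If $1+18/L\le\lambda\le5$, take $x=\lambda m(\lambda)$. By \eqref{G}, $1/\lambda\ge1-x^2/3$, so $m(\lambda)^2\ge3(\lambda-1)/\lambda^3$. The inequality $3L(\lambda-1)>\lambda^4$ holds at both ends of the range, and hence throughout by convexity. Thus $Lm(\lambda)^2>\lambda$, and $\psi_L(\lambda)=0$. \qed

\begin{thebibliography}{99}
\bibitem{BCK} G.~Boschi, C.~Cammarota, R.~K\"uhn, Opinion dynamics with emergent collective memory: A society shaped by its own past, Physica A 558 (2020) 124909; arXiv:1909.12590.
\bibitem{Hop} J.~J.~Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, Proc. Natl. Acad. Sci. USA 81 (1984) 3088.
\bibitem{BCK2} G.~Boschi, C.~Cammarota, R.~K\"uhn, Opinion dynamics with emergent collective memory: The impact of a long and heterogeneous news history, arXiv:2011.02445.
\bibitem{DH} D.~W.~Dong, J.~J.~Hopfield, Dynamic properties of neural networks with adapting synapses, Network 3 (1992) 267.
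\bibitem{CA} D.~G.~Clark, L.~F.~Abbott, Theory of coupled neuronal-synaptic dynamics, Phys. Rev. X 14 (2024) 021001; arXiv:2302.08985.
\bibitem{WK} Y.~Wei, A.~A.~Koulakov, Long-term memory stabilized by noise-induced rehearsal, arXiv:1205.7085.
\bibitem{FvR} M.~J.~Fauth, M.~C.~W.~van Rossum, Self-organized reactivation maintains and reinforces memories despite synaptic turnover, eLife 8 (2019) e43717.
\bibitem{Sha} N.~Shaham, J.~Chandra, G.~Kreiman, H.~Sompolinsky, Stochastic consolidation of lifelong memory, Sci. Rep. 12 (2022) 13107.
\bibitem{GMG} C.~Gastaldi, S.~Muscinelli, W.~Gerstner, Optimal stimulation protocol in a bistable synaptic consolidation model, arXiv:1805.10116.
\bibitem{Roo} S.~Rooke, D.~Krotov, V.~Balasubramanian, D.~Wolpert, Stochastic thermodynamics of associative memory, arXiv:2601.01253.
\bibitem{War} J.~Warga, Optimal Control of Differential and Functional Equations, Academic Press, 1972.
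\bibitem{OGY} E.~Ott, C.~Grebogi, J.~A.~Yorke, Controlling chaos, Phys. Rev. Lett. 64 (1990) 1196.
\bibitem{SOGY} T.~Shinbrot, E.~Ott, C.~Grebogi, J.~A.~Yorke, Using chaos to direct trajectories to targets, Phys. Rev. Lett. 65 (1990) 3215.
\bibitem{Bog} V.~I.~Bogachev, Gaussian Measures, American Mathematical Society, 1998, Chapter 5.
\end{thebibliography}

\end{document}
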